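# A Short Proof of the Regret Bound for Decentralized Meta-Frank-Wolfe over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Zhu et al. (2021), which bounds the expected $(1-1/e)$-regret of the decentralized Meta-Frank-Wolfe method by $\mathcal O(\sqrt T)$. We derive it from two elementary facts about linear recursions, each used twice, and one variance computation. The algorithm and step sizes are unchanged, and the published inequality is recovered term by term. Moreover, the coefficient of the leading error term no longer depends on the network. As in the original proof, connectivity is counted in communication steps, and we show that this is necessary. We also show that the second theorem of that paper, on the stochastic setting, is false as stated.

**Keywords:** Decentralized Online Learning, Frank-Wolfe Algorithm, Regret Bound, Submodular Maximization.

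## 1. Introduction

Submodular functions model diminishing returns in tasks such as influence maximization (Kempe et al., 2003) and summarization (Lin and Bilmes, 2011). For monotone continuous DR-submodular functions, a Frank-Wolfe variant attains the approximation ratio $1-1/e$ (Bian et al., 2017). Chen et al. (2018a,b) carried this guarantee to the online setting with the Meta-Frank-Wolfe method.

Zhu et al. (2021) proposed a decentralized version, DMFW, in which each agent samples gradients of its own reward and communicates over a time-varying network. Their Theorem 1 bounds its regret by the regret of its linear oracles plus $\mathcal O(T/K^{1/3})$, where $K$ is the number of inner steps per round. The proof takes five lemmas and more than seventy numbered displays. Much of that length comes from treating sampling noise, gradient drift and network disagreement together in mean square.

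These three effects can be separated. All query points of a round are fixed before any gradient of that round is sampled, and the feedback is a linear function of the samples. We can therefore subtract the noise and average over the agents before estimating the drift. What remains is two moving averages of a single slowly varying sequence. The contributions are the following.

- We give a short proof of the theorem, contained in Section 6.1. Its only external input is the standard mixing estimate that defines the network constants in the statement.
- The resulting bound holds for all constant step sizes in $(0,1]$. With the original step sizes, the coefficient of $T/K^{1/3}$ is independent of the network, and the $T/K^{2/3}$ term disappears.
- We give two small counterexamples. One concerns the reading of the connectivity assumption, and the other concerns Theorem 2 of Zhu et al. (2021).

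Section 2 discusses earlier work, and Section 3 collects background. Section 4 describes the problem, the algorithm and the assumptions. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2. Related Work

The closest analyses are those of Zhu et al. (2021) and of its offline predecessor, Mokhtari et al. (2018). We keep their plan of following the network average and comparing the feedback with the gradient there. Three parts of the proof of Zhu et al. are no longer needed:

- the second-moment induction for the momentum vectors in their Lemma 5;
- the mean-square recursion in their Lemma 6, with its Young inequality and its bound on each agent's movement;
- the coupled recursion in their Lemma 7, which becomes a second use of a three-line deterministic lemma.

We know of no other proof of this theorem, since later work changes the algorithm. Zhang et al. (2022) and Nguyen et al. (2022) analyzed blocked, variance-reduced variants on fixed graphs, with regret $\mathcal O(T^{4/5})$. Square-root regret with much less communication was obtained through boosting or linearization by Zhang et al. (2022), Wan et al. (2026) and Lu et al. (2026). Those results do not bound the regret of DMFW.

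The individual tools below are known, and our contribution is their arrangement. Comparing a momentum vector with its noise-free version appears in Cutkosky and Mehta (2020) and Liu et al. (2020), and Nguyen et al. (2022) make a similar comparison for gradient tracking. Summing a contraction to obtain a path-length bound is standard for dynamic regret (Mokhtari et al., 2016). The last step is the continuous greedy argument (Calinescu et al., 2011; Bian et al., 2017) with one oracle per step (Streeter and Golovin, 2008; Chen et al., 2018a).

## 3. Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, and $\preceq$ and $\vee$ denote the coordinate-wise order and maximum. Subscripts $i,j,l$ index the $N$ agents, and superscripts on vectors index inner steps. A bar denotes the network average, $\bar z=\frac1N\sum_i z_i$.

For a sequence of vectors $b=(b^1,\dots,b^K)$, we put $b^0=0$ and
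$$\|b\|_{\rm av}=\frac1K\sum_{k=1}^K\|b^k\|,\qquad V(b)=\sum_{k=1}^K\|b^k-b^{k-1}\|.$$
For $\theta\in(0,1]$, the moving average $z=S_\theta b$ is defined by $z^0=0$ and $z^k=(1-\theta)z^{k-1}+\theta b^k$.

### 3.2 Mathematical Background

Let $\mathcal X\subseteq\mathbb R^n_+$ be a product of intervals that contains the origin. A differentiable function $F:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla F\succeq0$. It is *DR-submodular* if $x\preceq y$ implies $\nabla F(x)\succeq\nabla F(y)$, which makes it concave along non-negative directions. Since $0\preceq x\vee y-x\preceq y$, a function with both properties satisfies
$$F(y)-F(x)\le F(x\vee y)-F(x)\le\langle\nabla F(x),x\vee y-x\rangle\le\langle\nabla F(x),y\rangle.\tag{1}$$
The function is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. In that case
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac L2\|y-x\|^2.\tag{2}$$

We use the following result of Nedić et al. (2008, Corollary 1). Let $A_1,A_2,\dots$ be doubly stochastic $N\times N$ matrices with positive diagonals, whose positive entries are all at least $\mu$. Suppose that the graphs of any $B$ consecutive matrices have a strongly connected union. Then, for $k\ge s$,
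$$\Big|[A_k\cdots A_{s+1}]_{il}-\frac1N\Big|\le\nu\beta^{k-s},\qquad \nu=\Big(1-\frac{\mu}{4N^2}\Big)^{-2},\quad\beta=\Big(1-\frac{\mu}{4N^2}\Big)^{1/B}.\tag{3}$$
For $k=s$ the product is the identity and the bound is trivial. Throughout, we write
$$C=\frac{N\nu}{1-\beta}.$$

## 4. Problem Formulation, Algorithm, and Assumptions

### 4.1 Problem Formulation

In round $t=1,\dots,T$, each agent $i$ plays a point $x_i(t)$ of a set $\mathcal K\subseteq\mathcal X$. The adversary then chooses rewards $F_{t,i}:\mathcal X\to\mathbb R_+$, which may depend on the play so far. Let $F_t=\frac1N\sum_iF_{t,i}$, and let $x^*$ maximize $\sum_tF_t$ over $\mathcal K$. The $(1-1/e)$-regret of agent $j$ is
$$\mathcal R_j=\Big(1-\frac1e\Big)\sum_{t=1}^TF_t(x^*)-\sum_{t=1}^TF_t(x_j(t)).$$

### 4.2 The Algorithm

In DMFW, each agent runs $K$ online linear maximization oracles over $\mathcal K$. The step sizes are $\eta$ and $\gamma$, and $A_k=A_k(t)$ is the weight matrix at inner step $k$ of round $t$. With $t$ suppressed, a round proceeds as follows.

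1. Agent $i$ obtains $v_i^k\in\mathcal K$ from its $k$-th oracle. Starting from $x_i^1=0$, it computes
$$x_i^{k+1}=\sum_l[A_k]_{il}\,x_l^k+\frac1Kv_i^k,\qquad k=1,\dots,K,\tag{4}$$
and plays $x_i(t)=x_i^{K+1}$.
2. It samples estimates $\hat h_i^k$ of the gradients $h_i^k=\nabla F_{t,i}(x_i^k)$. Starting from $g_i^0=d_i^0=0$, it computes
$$g_i^k=(1-\eta)g_i^{k-1}+\eta\hat h_i^k,\qquad d_i^k=(1-\gamma)\sum_l[A_k]_{il}\,d_l^{k-1}+\gamma g_i^k.\tag{5}$$
3. It returns the reward function $\langle d_i^k,\cdot\rangle$ to its $k$-th oracle.

Zhu et al. interleave (4) and (5) in one loop. This gives the same iterates, because the $v_i^k$ depend only on feedback from earlier rounds. By convexity and induction, $x_i^{k+1}\in\frac kK\mathcal K$, so every played point is feasible.

### 4.3 Assumptions

**Assumption 1** *The matrices $A_k(t)$ are non-random and doubly stochastic. Their diagonals are positive, and their positive entries are at least $\mu\in(0,1)$.*

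**Assumption 2** *The set $\mathcal K$ is convex and compact, with diameter $D$ and radius $R=\max_{x\in\mathcal K}\|x\|$.*

**Assumption 3** *Every $F_{t,i}$ is monotone, DR-submodular and $L$-smooth, and $\|\nabla F_{t,i}\|\le G$ on $\mathcal X$.*

**Assumption 4** *For every $t$, the graphs of any $B$ consecutive terms of $A_1(t),A_2(t),\dots$ have a strongly connected union.*

**Assumption 5** *Each error $\xi_i^k=\hat h_i^k-h_i^k$ has mean zero given everything generated before it, and $\mathbb E\|\xi_i^k\|^2\le\sigma^2$.*

These are the hypotheses used in the proof of Zhu et al. (2021). Two of their conventions deserve comment.

First, their rewards are defined on $\mathcal K$ and evaluated at the origin, so $0\in\mathcal K$ and $R\le D$. They use this inequality from their Lemma 3 onward. We keep $R$ separate and use $R\le D$ only to recover their formula.

Second, their pseudocode writes a single matrix $A(t)$ for all of round $t$, whereas their proof lets the matrix advance with the inner step (their Eqs. (26) and (36)). Assumption 4 covers the model of their proof for every $B$. It also covers a matrix held fixed within each round, provided its graph is strongly connected. Proposition 3(a) shows that the bound can fail when such a fixed graph is disconnected.

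## 5. Main Results

Let $\rho_T\ge0$ bound the regret of the oracles, in the sense that for all $i$ and $k$,
$$\mathbb E\max_{x\in\mathcal K}\sum_{t=1}^T\langle d_i^k(t),x-v_i^k(t)\rangle\le\rho_T.\tag{6}$$

**Theorem 1** *Under Assumptions 1–5 and (6), for all $\eta,\gamma\in(0,1]$ and every agent $j$,*
$$\mathbb E\,\mathcal R_j\le\rho_T+T\Big(\frac{LR^2}{2K}+\frac{CGR}{K}+D\delta+D\sigma\sqrt\eta\Big),\tag{7}$$
*where*
$$\delta=CG\gamma+\frac{CLR}{K}+\frac{G+LR}{K}\Big(\frac1\eta+\frac1\gamma\Big).$$

The original step sizes give the published inequality.

**Corollary 2 (Theorem 1 of Zhu et al., 2021)** *Under Assumptions 1–5 and (6), let $R\le D$, $\eta=2/K^{2/3}$ and $\gamma=1/K^{1/2}$. Put $Q=\sqrt{(3+3\sqrt2\,C)/2}$. Then*
$$\begin{aligned}\mathbb E\,\mathcal R_j\le{}&\rho_T+\Big(\frac{LD^2}2+CGD+CLD^2\Big)\frac TK+\Big(GD+LD^2+CD\sqrt{2(\sigma^2+G^2)}\Big)\frac T{K^{1/2}}\\&+QLD^2\frac T{K^{2/3}}+\Big(GD+\sqrt2\,\sigma D+QLD^2\Big)\frac T{K^{1/3}}.\end{aligned}\tag{8}$$
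*In particular, $\rho_T=\mathcal O(\sqrt T)$ and $K=\lceil T^{3/2}\rceil$ give $\mathbb E\,\mathcal R_j=\mathcal O(\sqrt T)$.*

The next statement explains the form of Assumption 4, and why only the adversarial theorem is reproved.

**Proposition 3** *(a) Suppose that $A_k(t)=A(t)$ for all $k$, and that only unions over $B$ consecutive rounds are required to be strongly connected. Then (8) can fail.*

*(b) The one-shot method of Zhu et al. (2021, Algorithm 2) can have stochastic $(1-1/e)$-regret linear in $T$. Hence the $\mathcal O(T^{2/3})$ bound in their Theorem 2 does not hold.*

## 6. Performance Analysis

### 6.1 Adversarial Online Setting

We begin with two deterministic lemmas. The first says that agents with small inputs stay close to their average.

**Lemma 4** *Let the doubly stochastic matrices $A_k$ satisfy (3), and let $\lambda\in[0,1]$. Suppose that $z_i^0=0$ and $z_i^k=\lambda\sum_l[A_k]_{il}z_l^{k-1}+b_i^k$, where $\|b_i^k\|\le M$. Then*
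$$\bar z^k=\lambda\bar z^{k-1}+\bar b^k\qquad\text{and}\qquad\|z_i^k-\bar z^k\|\le CM.$$

**Proof** The identity holds because the columns of $A_k$ sum to one. Unrolling both recursions gives
$$z_i^k-\bar z^k=\sum_{s=1}^k\lambda^{k-s}\sum_l\Big([A_k\cdots A_{s+1}]_{il}-\frac1N\Big)b_l^s.$$
By (3), the norm of this vector is at most $\sum_{s\le k}N\nu\beta^{k-s}M\le CM$. ∎

The second says that taking a moving average adds little to the distance from a slowly varying sequence.

**Lemma 5** *For all sequences $b,u$ and all $\theta\in(0,1]$,*
$$\|S_\theta b-u\|_{\rm av}\le\|b-u\|_{\rm av}+\frac{V(u)}{\theta K}.$$

**Proof** The difference $r=S_\theta b-u$ satisfies $r^0=0$ and
$$r^k=(1-\theta)r^{k-1}+\theta(b^k-u^k)+(1-\theta)(u^{k-1}-u^k).$$
Taking norms and averaging over $k$ gives $\|r\|_{\rm av}\le(1-\theta)\|r\|_{\rm av}+\theta\|b-u\|_{\rm av}+V(u)/K$. Rearranging proves the claim. ∎

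**Proof of Theorem 1.** We fix a round $t$ and suppress it until the final summation. Write $F=F_t$ and $u^k=\nabla F(\bar x^k)$ for $1\le k\le K$.

*Step 1: the iterates.* Apply Lemma 4 to (4), with $z_i^k=x_i^{k+1}$, $\lambda=1$ and $M=R/K$. This gives
$$\bar x^{k+1}=\bar x^k+\frac{\bar v^k}K,\qquad\|x_i^{k+1}-\bar x^{k+1}\|\le\frac{CR}K.\tag{9}$$
All agents start at $0$, the gradients are $L$-Lipschitz, and $\|u^1\|\le G$. Hence
$$V(u)\le G+LR,\qquad\|\bar h-u\|_{\rm av}\le\frac{CLR}K.\tag{10}$$

*Step 2: the feedback without noise.* Let $\tilde g_i^k$ and $\tilde d_i^k$ be given by (5) with $h_i^k$ in place of $\hat h_i^k$, at the same query points. Then $\tilde g_i=S_\eta h_i$, so $\|\tilde g_i^k\|\le G$.

Apply Lemma 4 with $\lambda=1-\gamma$ and $M=\gamma G$. It shows that the network average of the $\tilde d_i$ is $S_\gamma S_\eta\bar h$, and that each $\tilde d_i$ stays within $CG\gamma$ of this average. Two applications of Lemma 5, followed by (10), give on every sample path
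$$\|\tilde d_i-u\|_{\rm av}\le CG\gamma+\|\bar h-u\|_{\rm av}+\frac{V(u)}{\eta K}+\frac{V(u)}{\gamma K}\le\delta.\tag{11}$$

*Step 3: the noise.* By linearity, $g_i^k-\tilde g_i^k=\eta\sum_{s=1}^k(1-\eta)^{k-s}\xi_i^s$. The summands are orthogonal in $L^2$ by Assumption 5, so
$$\mathbb E\|g_i^k-\tilde g_i^k\|^2\le\sigma^2\eta^2\sum_{m\ge0}(1-\eta)^{2m}\le\sigma^2\eta.$$
By (5), the vector $\varepsilon_i^k=d_i^k-\tilde d_i^k$ is a convex combination, with non-random weights, of $g_i^k-\tilde g_i^k$ and the $\varepsilon_l^{k-1}$. Convexity of $\|\cdot\|^2$ and induction on $k$ give $\mathbb E\|\varepsilon_i^k\|^2\le\sigma^2\eta$. Together with (11), this yields
$$\mathbb E\|d_i-u\|_{\rm av}\le\delta+\sigma\sqrt\eta.\tag{12}$$

*Step 4: continuous greedy.* Let $\Delta_k=F(x^*)-F(\bar x^k)$. By (1), $\Delta_k\le\langle u^k,x^*\rangle$. Hence (2) and (9) give
$$\Delta_{k+1}\le\Delta_k-\frac{\langle u^k,\bar v^k\rangle}K+\frac{LR^2}{2K^2}\le\Big(1-\frac1K\Big)\Delta_k+\frac{\langle u^k,x^*-\bar v^k\rangle}K+\frac{LR^2}{2K^2}.$$
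Put $w_k=\frac1K(1-\frac1K)^{K-k}\in[0,\frac1K]$. We unroll the recursion, using $(1-\frac1K)^K\Delta_1\le F(x^*)/e$, which holds because $F\ge0$. By (9), replacing $\bar x^{K+1}$ with $x_j(t)$ changes $F$ by at most $CGR/K$. Therefore
$$\Big(1-\frac1e\Big)F(x^*)-F(x_j(t))\le\frac{LR^2}{2K}+\frac{CGR}K+\frac1N\sum_{i=1}^N\sum_{k=1}^Kw_k\langle u^k,x^*-v_i^k\rangle.\tag{13}$$
Since $\|x^*-v_i^k\|\le D$ and $w_k\le1/K$,
$$\sum_kw_k\langle u^k,x^*-v_i^k\rangle\le\sum_kw_k\langle d_i^k,x^*-v_i^k\rangle+D\|d_i-u\|_{\rm av}.\tag{14}$$
Insert (14) into (13), sum over $t$, and take expectations. The weights $w_k$ do not depend on $t$ and sum to at most one. So by (6), the inner products on the right of (14) contribute at most $\rho_T$. By (12), the norms contribute at most $TD(\delta+\sigma\sqrt\eta)$. This proves (7). ∎

**Proof of Corollary 2.** If $K\ge3$, then $\eta\le1$, and (7) with $R\le D$ gives
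$$\begin{aligned}\mathbb E\,\mathcal R_j\le{}&\rho_T+\Big(\frac{LD^2}2+CGD+CLD^2\Big)\frac TK+\big(GD+LD^2+CGD\big)\frac T{K^{1/2}}\\&+\Big(\frac{GD+LD^2}2+\sqrt2\,\sigma D\Big)\frac T{K^{1/3}}.\end{aligned}$$
Since $Q\ge1$, no coefficient exceeds its counterpart in (8). If $K\le2$, then (8) follows from the trivial bound $\mathcal R_j\le GDT$, because $K^{-1/2}+K^{-1/3}\ge1$. ∎

**Remark.** The noise term $TD\sigma\sqrt\eta$ in (7) can be reduced to $D\sigma\sqrt{\eta T}$. To see this, replace (14) by the following consequence of (11):
$$\sum_kw_k\langle u^k,x^*-v_i^k\rangle\le\sum_kw_k\langle d_i^k-\varepsilon_i^k,x^*-v_i^k\rangle+D\delta.$$
The vector $\varepsilon_i^k(t)$ has mean zero given $v_i^k(t)$ and all earlier rounds. Thus, for any fixed $y\in\mathcal K$,
$$\mathbb E\sum_t\langle\varepsilon_i^k(t),v_i^k(t)-x^*\rangle=\mathbb E\Big\langle\sum_t\varepsilon_i^k(t),\,y-x^*\Big\rangle\le D\sigma\sqrt{\eta T}.$$
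Consequently, if $\rho_T=\mathcal O(\sqrt T)$, the choice $\eta=1$, $\gamma=K^{-1/2}$, $K=T$ already gives regret $\mathcal O(\sqrt T)$. Variance reduction is known to be unnecessary in other Meta-Frank-Wolfe variants (Pedramfar et al., 2024; Wan et al., 2026).

### 6.2 Counterexamples

**Proof of Proposition 3.** Both examples use $\mathcal K=[0,1]$ and exact gradients.

(a) Let $N=3$, $K\ge3$, $F_{t,1}=F_{t,2}=0$ and $F_{t,3}(x)=x$. In odd rounds, agents 1 and 2 average with weights $1/2$, and agent 3 is isolated. In even rounds, agents 2 and 3 average in the same way, and agent 1 is isolated. The union over any two consecutive rounds is strongly connected.

Let every oracle be projected online gradient ascent, started at $0$ with step $1/\sqrt T$. All feedback lies in $[0,1]$, so (6) holds with $\rho_T=\sqrt T$ (Zinkevich, 2003).

The vectors $g$ and $d$ are reset in each round, and agent 1 never shares a component with agent 3. The oracles of agent 1 therefore receive only zero feedback and always output $0$. So $x_1(t)=0$ in every even round. As $F_t(x)=x/3$, for even $T$ and every $K\ge3$ we have
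$$\mathcal R_1\ge\Big(1-\frac1e\Big)\frac T3-\frac T6=\Big(\frac12-\frac1e\Big)\frac T3.$$
The right side of (8) tends to $\sqrt T$ as $K\to\infty$. Hence (8) fails for large $T$ and $K$.

(b) With one agent and a fixed reward $F$, the one-shot method starts from $x(1)=d(0)=0$ and plays $x(t)$ in round $t$. Its updates are
$$d(t)=(1-\gamma)d(t-1)+\gamma\nabla F(x(t)),\qquad x(t+1)=x(t)+\frac1T\arg\max_{v\in\mathcal K}\langle d(t),v\rangle.$$
For $F(x)=x$ we have $d(t)>0$, so $x(t)=(t-1)/T$. The stochastic regret is
$$\Big(1-\frac1e\Big)T\max_{\mathcal K}F-\sum_{t=1}^TF(x(t))=\Big(1-\frac1e\Big)T-\frac{T-1}2>\Big(\frac12-\frac1e\Big)T.\qquad∎$$

For comparison, Chen et al. (2018b) state only the ratio $1/e$ for the centralized one-shot method.

## 7. Conclusion

We have reproved the square-root regret bound for DMFW by using the linearity of its feedback. One lemma controls disagreement in both the iterates and the feedback, and a second controls both moving averages. The noise enters through a single orthogonal sum. The argument recovers the published inequality and removes the network constant from its leading error term.

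## References

A. A. Bian, B. Mirzasoleiman, J. M. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *AISTATS*, pages 111–120, 2017.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization. *arXiv:1802.06052*, 2018a.

L. Chen, C. Harshaw, H. Hassani, and A. Karbasi. Projection-free online optimization with stochastic gradient: From convexity to submodularity. *arXiv:1802.08183*, 2018b.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *arXiv:2002.03305*, 2020.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

H. Lin and J. Bilmes. A class of submodular functions for document summarization. In *ACL*, pages 510–520, 2011.

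Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *arXiv:2007.07989*, 2020.

Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. *arXiv:2608.30271*, 2026.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. *arXiv:1603.04954*, 2016.

A. Mokhtari, H. Hassani, and A. Karbasi. Decentralized submodular maximization: Bridging discrete and continuous settings. *arXiv:1802.03825*, 2018.

A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. Distributed subgradient methods and quantization effects. In *IEEE Conference on Decision and Control*, pages 4177–4184, 2008.

T.-A. Nguyen, N. K. Thang, and D. Trystram. One gradient Frank-Wolfe for decentralized online convex and submodular optimization. *arXiv:2210.16790*, 2022.

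M. Pedramfar, Y. Y. Nadew, C. J. Quinn, and V. Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. In *ICLR*, 2024.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *Advances in Neural Information Processing Systems*, 2008.

Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. *arXiv:2602.09502*, 2026.

Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, and Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. *arXiv:2208.08681*, 2022.

J. Zhu, Q. Wu, M. Zhang, R. Zheng, and K. Li. Projection-free decentralized online learning for submodular maximization over time-varying networks. *Journal of Machine Learning Research*, 22(51):1–42, 2021.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
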